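# When Certificates of Safety and Stability Yield Smooth Feedback for Non-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) and control Lyapunov functions (CLFs) impose an inequality on the input at each state. If the dynamics are not affine in the input, this inequality may have no continuous solution, so a valid certificate need not provide a controller. This paper gives conditions under which a uniformly small change of the certificate removes the obstruction. We consider smooth systems with a compact convex input set. For an open and dense class of them in dimension $n\ge4$, every compact set with a strict CBF is approximated from inside by sets that a smooth static feedback makes strictly invariant. This fails for open classes of systems in dimensions two and three. We then consider stabilization. Given a compatible local stabilizer and a rank condition, the relaxed feedback of Artstein's theorem can be replaced by a smooth ordinary feedback, with the same region of attraction, whenever it can be deformed into an ordinary feedback without creating equilibria. Both results follow from one convex integration theorem. Counterexamples show the role of the hypotheses.

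## I. Introduction

Certificates of safety and stability are useful because they reduce a question about trajectories to an inequality that can be checked one state at a time. To close the loop, however, one must choose a solution of that inequality that depends regularly on the state. For control-affine systems the solutions form a convex set, and a strict inequality has a smooth solution. For a general system $\dot x=f(x,u)$ the set of solutions can be disconnected, and every choice may have to jump. We study what a certificate implies about smooth static feedback in that case.

### Literature Review

Artstein [1] showed that a smooth CLF yields a stabilizing *relaxed* feedback, which assigns to each state a probability distribution over inputs. For control-affine systems this is an ordinary feedback. The same convexity gives smooth controllers for strict CBFs [2, Proposition 1] and for strictly compatible CLF-CBF pairs [3], [4].

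Sontag and Sussmann [5] showed that non-affine systems can have no continuous stabilizer even in dimension one. In their study of converse theorems, Mestres and Cortés [6, Remark II.5] adapt that example to safety: a disc has a strict CBF but no continuous safe controller. Their converse results pass from a safe controller to a certificate, and the example shows that the opposite passage can fail.

The established remedies enlarge the class of controllers, using time-varying feedback [7], discontinuous feedback [8], or dynamically defined inputs [9]. For continuous static feedback there is an extensive theory of necessary conditions [2], [10]–[13]. We are not aware of an earlier general result that obtains such feedback from a pointwise certificate without a convexity hypothesis or a continuous selection given in advance.

Our method is Gromov's convex integration [14], [15]. The corrugation formula, the iterated spaces of paths and the patching of paths by concatenation are taken from that theory. Its standard existence theorem requires an *ample* relation, and the inequalities considered here are not ample, since they forbid critical points of a scalar function. Lemma IV.2 is the new ingredient that replaces ampleness.

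### Statement of Contributions

All results concern smooth systems with a compact convex input set.

1. We prove that a pointwise certificate can be uniformly approximated by one whose inequality is solved by a smooth feedback. The hypotheses are a condition on the available velocities, called flexibility, and an equilibrium-free deformation between an ordinary and a relaxed feedback.
2. For safety in dimension $n\ge4$, we remove the deformation hypothesis. For a generic system, every strict CBF of a compact set $\mathcal C$ yields smooth safe controllers on sets that exhaust $\operatorname{Int}(\mathcal C)$. It also yields one controller, smooth on $\operatorname{Int}(\mathcal C)$, that keeps every interior state safe.
3. We show that the exhaustion result needs both genericity and $n\ge4$, and that the approximating sets may have to differ topologically from $\mathcal C$.
4. Given a compatible local stabilizer, we obtain smooth stabilizers from CLFs and from strictly compatible pairs, either under the hypotheses in item 1 or when a selection is given on the set of relaxed equilibria alone. An example shows that absence of closed-loop equilibria cannot replace the deformation hypothesis.

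| Result | Assumptions | Statement |
|---|---|---|
| Thm. IV.1 | flexibility, deformation | nearby certificate with smooth feedback |
| Thm. V.3(i) | strict CBF, compact set, nondegenerate system, $n\ge4$ | smooth safe feedback on inner approximations |
| Thm. V.3(ii) | strict CBF, compact set, selection at relaxed equilibria | the same, for any $n$ |
| Thm. VI.1, Cor. VI.2 | CLF or strictly compatible pair, hypotheses of item 4 | smooth stabilizer on the whole open domain |

## II. Preliminaries

### A. Notation

Smooth means $C^\infty$. We write $\operatorname{Int}$, $\partial$, $\operatorname{co}$ and $\chi$ for interior, boundary, convex hull and Euler characteristic. The set of nonnegative combinations of elements of $A$ is $\operatorname{cone}A$. Two nonzero vectors are *parallel* if one is a positive multiple of the other, and *opposite* if it is a negative multiple. A nonnegative function is *proper* on $\Gamma$ if its sublevel sets are compact subsets of $\Gamma$.

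We consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$
where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is smooth and $U$ is compact and convex with nonempty interior.

### B. Certificates and Relaxed Feedback

**Definition II.1** *(Strict certificates).* A smooth $h:\mathbb R^n\to\mathbb R$ is a **strict CBF** of the compact set $\mathcal C=\{h\ge0\}$ if, whenever $h(x)=0$, some $u\in U$ satisfies $\nabla h(x)\cdot f(x,u)>0$.

A smooth, positive definite, proper function $V$ on an open set $\Gamma\ni0$ is a **CLF** if, for each $x\ne0$, some $u\in U$ satisfies $\nabla V(x)\cdot f(x,u)<0$.

If $0\in\operatorname{Int}(\mathcal C)$ and $\mathcal C\subset\Gamma$, the pair $(V,h)$ is **strictly compatible** if at each $x\in\partial\mathcal C$ one input satisfies both inequalities.

By compactness, a strict CBF is a CBF in the sense of [6]. The inputs in these inequalities can always be taken in $\operatorname{Int}(U)$.

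A **relaxed feedback** is a vector field $F(x)=\sum_j\rho_j(x)f(x,u_j)$, where $\{\rho_j\}$ is a smooth partition of unity and $u_j\in\operatorname{Int}(U)$. An input that solves a strict inequality at one state solves it nearby. Hence, for each certificate above, some relaxed feedback satisfies the corresponding inequalities. The set of **relaxed equilibria** is the closed set
$$\mathcal S=\{x:0\in\operatorname{co}f(x,U)\}.$$

**Definition II.2** *(Flexibility).* Let $u\in\operatorname{Int}(U)$ with $f(x,u)\ne0$. Let $U(x,u)$ be the connected component containing $u$ of $\{u'\in\operatorname{Int}(U):f(x,u')\ne0\}$, and put $\mathcal V(x,u)=f(x,U(x,u))$. The pair $(x,u)$ is **flexible** if
$$0\notin\operatorname{co}\mathcal V(x,u)\quad\text{or}\quad\dim\operatorname{span}\mathcal V(x,u)\ge3 .$$

### C. Degree

Besides Sard's theorem and parametric transversality, we use two theorems of Hopf, for $n\ge2$ [16], [17].

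- **(T1)** The inward normal of a compact smooth domain $D\subset\mathbb R^n$ has degree $(-1)^n\chi(D)$.
- **(T2)** Let $X$ be a compact connected oriented $n$-manifold with boundary. A continuous map $\partial X\to\mathbb R^n\setminus\{0\}$ of degree zero extends to a continuous map $X\to\mathbb R^n\setminus\{0\}$.

## III. Problem Statement

The following version of the example in [6] shows that the selection problem does not disappear when the dynamics are perturbed.

**Example III.1** *(A persistent obstruction).* Let $n\ge2$, $U=[-2,2]$, $h(x)=10-\|x\|^2$ and
$$f(x,u)=a(x_1,u)\,x,\qquad a(s,u)=\big((u-1)^2-s+1\big)\big((u+1)^2+s-2\big).$$
We have $a(s,1)<0$ for $s>1$ and $a(s,-1)<0$ for $s<2$, so $h$ is a strict CBF.

The two factors of $a$ add up to $2u^2+1$. Thus $\{a\le0\}$ is a disjoint union of two closed sets, one contained in $\{s\ge1\}$ and the other in $\{s\le2\}$. The sphere $\partial\mathcal C$ is connected and has points with $x_1<1$ and points with $x_1>2$. Therefore no continuous $k$ satisfies $\nabla h\cdot f(x,k(x))\ge0$ on $\partial\mathcal C$. By compactness, both conclusions persist under uniformly small perturbations of $f$. △

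We must therefore allow the certificate to move, and we ask:

- **(P1)** When can a pointwise certificate be uniformly approximated by one that admits a smooth feedback?
- **(P2)** Does a strict CBF of $\mathcal C$ yield smooth safe controllers on sets arbitrarily close to $\mathcal C$?
- **(P3)** When does a CLF, or a strictly compatible pair, yield a smooth stabilizer on its whole open domain?

## IV. From Pointwise Inequalities to Smooth Feedback

This section addresses (P1). The function $\varphi$ below will be a barrier function or the negative of a Lyapunov function.

**Theorem IV.1** *(Realization by smooth feedback).* Let $O\subset M\subset\mathbb R^n$ be open, and let $\varphi:M\to\mathbb R$ and $k_0:M\to\operatorname{Int}(U)$ be smooth. Let $(x,t)\mapsto F_t(x)$ be a continuous map $M\times[0,1]\to\mathbb R^n\setminus\{0\}$ with
$$F_0(x)=f(x,k_0(x)),\qquad\nabla\varphi(x)\cdot F_1(x)>0 .$$
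Assume that

(i) for $x\in M\setminus O$, we have $\nabla\varphi(x)\cdot F_t(x)>0$ for all $t$;

(ii) for $x\in O$, the pair $(x,k_0(x))$ is flexible and $F_t(x)\in\operatorname{cone}\mathcal V(x,k_0(x))$ for all $t$.

Then, for every continuous $\epsilon:M\to(0,\infty)$, there are smooth $\varphi':M\to\mathbb R$ and $k:M\to\operatorname{Int}(U)$ such that
$$|\varphi'-\varphi|<\epsilon,\qquad\nabla\varphi'(x)\cdot f(x,k(x))>0\quad\text{on }M,$$
and such that $\varphi'=\varphi$ and $k=k_0$ on $M\setminus O$.

The proof has two parts. We first construct, at each state, a nested family of paths of inputs that depends continuously on the state. We then convert each level of nesting into a fast oscillation in space.

### A. Laminates

For every finite list $E$ of unit vectors we define a metric space $P_E$ and an open set $W_E\subset\mathbb R^n\times\mathbb R^n\times P_E$. For the empty list, let
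$$P_\emptyset=\operatorname{Int}(U),\qquad W_\emptyset=\{(x,p,u):p\cdot f(x,u)>0\}.$$
Write $Ee$ for the list $E$ followed by $e$. Let $P_{Ee}$ be the space, with the uniform metric, of continuous paths $(\tau,\lambda):[0,1]\to\mathbb R\times P_E$ such that $\tau$ vanishes somewhere. Let
$$W_{Ee}=\{(x,p,(\tau,\lambda)):(x,\,p+\tau(s)e,\,\lambda(s))\in W_E\ \text{ for all }s\}.$$
This set is open because $[0,1]$ is compact. We call the elements of $P_E$ *laminates*. When $(x,p,\ell)\in W_E$, we say that $\ell$ *lies over* $p$ at $x$.

Constant paths with $\tau=0$ embed $P_E$ in $P_{Ee}$. More generally, if $E$ is a sublist of $E'$, inserting constant paths at the missing levels embeds $P_E$ in $P_{E'}$, and $W_{E'}$ restricts to $W_E$. We use these embeddings without comment. In particular, $P_{EE'}$ and $P_{EE''}$ both lie in $P_{EE'E''}$.

The *leaves* of a laminate are the inputs at its bottom level. If the laminate lies over some $p$ at $x$, its leaves form a connected set on which $f(x,\cdot)\ne0$. They therefore belong to a single component $U(x,u)$.

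Fix $x$. Two laminates in $P_E$ are **linked over $p$** if, for some list $E'$, they are joined by a path in $P_{EE'}$ all of whose points lie over $p$. This is an equivalence relation on laminates over $p$, and it has two properties.

- **(L1)** *Every laminate over $p$ is linked over $p$ to one of its leaves.* Shrink the path $(\tau,\lambda)$ to a parameter at which $\tau=0$, and repeat at each level.
- **(L2)** *Suppose that $(\tau,\lambda)$ is a path with $\lambda(s)$ over $p+\tau(s)e$ and $\tau(0)=\tau(1)=0$. Then $\lambda(0)$ and $\lambda(1)$ are linked over $p$.* The path is itself a laminate over $p$, and it can be shrunk to either endpoint.

**Lemma IV.2** *(Linking of inputs).* Let $(x,u_0)$ be flexible. If $u,u'\in U(x,u_0)$ both lie over $p$, then they are linked over $p$.

*Proof.* Write $v(u)=f(x,u)$. For inputs in $U(x,u_0)$, write $u\sim u'$ if they are linked over some covector. Related inputs cannot have opposite velocities. The relation obeys three rules.

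(R1) *If $u\sim u'$, they are linked over every $p$ over which both lie.* Suppose that they are linked over $q$. Move from $p$ to $q$ along a segment with $u$ fixed, follow the link, and return to $p$ with $u'$ fixed. Then apply (L2).

(R2) *If $u\sim u'\sim u''$ and $0\notin\operatorname{co}\{v(u),v(u'),v(u'')\}$, then $u\sim u''$.* Some $p$ is positive on all three velocities, and (R1) applies to both pairs.

(R3) *Any two inputs are joined by a finite chain of related inputs.* Inputs near $u$ are linked to $u$ over $v(u)$, and $U(x,u_0)$ is connected.

If $0\notin\operatorname{co}\mathcal V(x,u_0)$, these rules prove the lemma. Suppose instead that the velocities span a space of dimension at least three.

*First step: a related triple with independent velocities.* Take a chain that visits three inputs with independent velocities. If two consecutive inputs have parallel velocities, delete the second. By (R2) we still have a chain, and the span of its velocities is unchanged. After finitely many deletions, any two consecutive velocities are independent.

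If every three consecutive velocities were dependent, all of them would lie in the plane of the first two. Hence there are $a\sim b\sim c$ with independent velocities, and $a\sim c$ by (R2).

*Second step: propagation.* Call a set of inputs *complete* if any two of its elements whose velocities are not opposite are related. The set $\{a,b,c\}$ is complete. Let $J\supset\{a,b,c\}$ be complete and let $w\sim q$ with $q\in J$. We claim that $J\cup\{w\}$ is complete. Take $z\in J$ with $v(z)$ not opposite to $v(w)$.

If $v(w)$ is parallel to $v(q)$, then $q\sim z$, and (R2) gives $w\sim z$. Otherwise $v(w)$ and $v(q)$ span a plane $\Pi$, and there are two cases.

- If $v(z)\notin\Pi$, then $w\sim q\sim z$ with independent velocities, so $w\sim z$.
- If $v(z)\in\Pi$, choose $y\in\{a,b,c\}$ with $v(y)\notin\Pi$. Then $w\sim y$ by the previous case, and $y\sim z$ by completeness. A vanishing convex combination of $v(w),v(y),v(z)$ would give weight zero to $v(y)$, making $v(w)$ and $v(z)$ opposite. So (R2) gives $w\sim z$.

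This proves the claim. By (R3), some complete set contains both $u$ and $u'$. Their velocities are not opposite, since $p$ is positive on both. Thus $u\sim u'$, and (R1) finishes the proof. ∎

### B. Transport and Corrugation

Let $k_0$ be as in Theorem IV.1, and define
$$A(x)=\{p:p\cdot v>0\text{ for some }v\in\mathcal V(x,k_0(x))\}.$$
The set $\{(x,p):p\in A(x)\}$ is open, because a path of inputs on which $f(x,\cdot)\neq0$ keeps this property at nearby states.

Given a continuous covector field $p$ on an open set $M'\subset M$, a **field over $p$** is a continuous map $\ell:M'\to P_E$ such that $\ell(x)$ lies over $p(x)$ at $x$ and has its leaves in $U(x,k_0(x))$.

**Lemma IV.3** *(Transport along a homotopy).* Let $p_t$, $t\in[0,1]$, be a continuous homotopy of covector fields on $M'$ that is independent of $t$ outside a compact set $T$. Suppose that, for $x\in T$, the pair $(x,k_0(x))$ is flexible and $p_t(x)\in A(x)$ for all $t$. Let $\ell:M'\to P_E$ be a field over $p_0$, and let $N\subset M'$ be a neighborhood of $T$. Then there are a list $E'$ and a field $\ell':M'\to P_{EE'}$ over $p_1$ that equals $\ell$ outside a compact subset of $N$.

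*Proof.* By compactness, there is $r>0$ such that the ball of radius $r$ about $p_t(x)$ lies in $A(x)$ for all $x\in T$ and all $t$. Subdivide $[0,1]$ finely and change one coordinate of the covector at a time. This reduces the problem to a single move
$$p_1=p_0+d\,e,$$
where $e$ is a fixed unit vector, the continuous function $d$ vanishes outside $T$, and $[p_0(x),p_1(x)]\subset A(x)$ for $x\in T$.

*First step: one state.* Fix $y\in T$. Divide $[p_0(y),p_1(y)]$ into finitely many segments, each contained in a half-space $\{p:p\cdot f(y,u_i)>0\}$ with $u_i\in U(y,k_0(y))$. By (L1) and Lemma IV.2, $\ell(y)$ is linked to $u_1$ over $p_0(y)$. Traverse the $i$th segment with $u_i$ fixed, and use Lemma IV.2 at its endpoint to pass to $u_{i+1}$.

We obtain a path $(\sigma_y,\lambda_y)$ in $\mathbb R\times P_{EE_y}$, for some list $E_y$. It starts at $(0,\ell(y))$, satisfies $\sigma_y(1)=d(y)$, and has $\lambda_y(s)$ over $p_0(y)+\sigma_y(s)e$ at $y$.

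*Second step: nearby states.* For $x$ in a small ball $B_y\subset N$ about $y$, let $\gamma_y(x,\cdot)$ be the concatenation of
$$s\mapsto\big(0,\ell(x+s(y-x))\big)\quad\text{and}\quad s\mapsto\big(\sigma_y(s)+s(d(x)-d(y)),\lambda_y(s)\big).$$
This path depends continuously on $x$, starts at $(0,\ell(x))$, and ends with first component $d(x)$. If $B_y$ is small, openness of $W_{EE_y}$ shows that each of its points $(\sigma,\lambda)$ has $\lambda$ over $p_0(x)+\sigma e$ at $x$.

*Third step: patching.* Choose finitely many points $y_i$ and continuous cutoffs $\beta_i:M'\to[0,1]$, compactly supported in $B_{y_i}$, such that the sets $\{\beta_i=1\}$ cover $T$. For each $i$, run the path $s\mapsto\gamma_{y_i}(x,\beta_i(x)s)$ forward and then backward. Use the constant path $(0,\ell(x))$ when $x\notin B_{y_i}$.

Concatenate these loops in $\mathbb R\times P_{EE_{y_1}E_{y_2}\cdots}$, and call the result $(\sigma(x,\cdot),\lambda(x,\cdot))$. The function $\sigma(x,\cdot)$ takes the value $d(x)$. For $x\in T$ this holds because some $\beta_i(x)=1$, and for $x\notin T$ it holds at the base point. Hence
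$$\ell'(x)=\big(\sigma(x,\cdot)-d(x),\ \lambda(x,\cdot)\big)$$
is a laminate with last direction $e$, and it lies over $p_1(x)$. It is continuous in $x$, its leaves include those of $\ell(x)$, and it equals $\ell(x)$ outside the supports of the cutoffs. ∎

**Lemma IV.4** *(Corrugation).* Let $\varphi$ be smooth on $M'$. Let $\ell:M'\to P_{EE'}$ be a field over $\nabla\varphi$ that takes values in $P_E$ outside a compact set $D$. Given $\epsilon>0$ and a neighborhood $N\subset M'$ of $D$, there are a smooth $\varphi'$ and a field $\ell':M'\to P_E$ over $\nabla\varphi'$ such that:

- $\varphi'-\varphi$ is compactly supported in $N$ and $|\varphi'-\varphi|<\epsilon$;
- $\ell'(x)$ is obtained from $\ell(x)$ by evaluating the path parameters of the levels in $E'$.

*Proof.* By induction we may take $E'=(e)$. Write $\ell(x)=(\tau(x,\cdot),\lambda(x,\cdot))$, and let $D'\subset N$ be a compact neighborhood of $D$. There is $\eta>0$ such that
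$$\big(x,\ \nabla\varphi(x)+\tau(x,s)e+w,\ \lambda(x,s)\big)\in W_E\tag{2}$$
for all $x\in D'$, $s\in[0,1]$ and $\|w\|\le3\eta$.

Each $\tau(x,\cdot)$ has a zero. Hence there are a partition of unity $\rho_1,\dots,\rho_r$ on $D'$ and numbers $s_i\in[0,1]$ such that $|\tau(x,s_i)|<\eta/2$ whenever $\rho_i(x)>0$. Let $\bar s(x,\cdot)$ be the $1$-periodic step function that takes the values $s_1,\dots,s_r$ on consecutive intervals of lengths $\rho_1(x),\dots,\rho_r(x)$. Put
$$s(x,\theta)=\frac1\delta\int_0^\delta\bar s(x,\theta+\theta')\,d\theta',\qquad g(x,\theta)=\tau(x,s(x,\theta)).$$
The function $s$ is jointly continuous. In each period it differs from $\bar s$ on a set of length at most $r\delta$. For small $\delta$, the mean of $g(x,\cdot)$ is therefore less than $\eta$ in absolute value. Also $g(x,\cdot)=0$ for $x\notin D$.

Subtract the mean and mollify. This gives a smooth $\tilde g$ that is $1$-periodic with zero mean in $\theta$, is supported over $D'$, and satisfies $|\tilde g-g|<2\eta$. Its primitive $G(x,\theta)=\int_0^\theta\tilde g(x,\theta')\,d\theta'$ is periodic. Define
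$$\varphi'(x)=\varphi(x)+\omega^{-1}G(x,\omega\,e\cdot x),\qquad\ell'(x)=\lambda\big(x,s(x,\omega\,e\cdot x)\big),$$
with $\ell'=\ell$ outside $D$. Then
$$\nabla\varphi'(x)=\nabla\varphi(x)+\tilde g(x,\omega\,e\cdot x)\,e+O(1/\omega)$$
uniformly in $x$. For large $\omega$, the result follows from (2). ∎

### C. Proof of Theorem IV.1

*First step: a homotopy of covectors.* The set of $x$ such that $\nabla\varphi(x)\cdot F_t(x)\le0$ for some $t$ is closed in $M$ and contained in $O$. Choose a continuous $\kappa:M\to[0,1]$ that vanishes on this set and equals $1$ near $M\setminus O$. Put
$$p_t=\kappa\nabla\varphi+(1-\kappa)\begin{cases}F_{2t},&t\le1/2,\\(2-2t)F_1+(2t-1)\nabla\varphi,&t\ge1/2.\end{cases}$$
Then $p_1=\nabla\varphi$ and $p_t\cdot F_{\min\{2t,1\}}>0$. Thus $k_0$ is a field over $p_0$, and (ii) gives $p_t(x)\in A(x)$ on $O$. The homotopy is independent of $t$ outside a set that is closed in $M$ and contained in $O$.

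If that set is compact, Lemmas IV.3 and IV.4 already give a continuous feedback. In general we apply them on slabs, always choosing $N\subset O$.

*Second step: transport on slabs.* Let $b:M\to[0,\infty)$ be continuous and proper. Choose a continuous $\vartheta:M\to[0,1]$ that equals $1$ where $\operatorname{dist}(b,\mathbb Z)\le1/8$ and $0$ where $\operatorname{dist}(b,\mathbb Z)\ge1/4$.

On each set $\{|b-j|<1/3\}$, $j\in\mathbb Z$, apply Lemma IV.3 to $k_0$ and the homotopy $p_{t\vartheta}$. Let $E_j$ be the resulting list. Extending by $k_0$, we obtain a laminate over $p_\vartheta$ at every point of $M$.

On $\{j<b<j+1\}$, regard these laminates as a field in $P_{E_iE_{i'}}$, where $\{i,i'\}=\{j,j+1\}$ and $i$ is even. Apply Lemma IV.3 to the homotopy $p_{\vartheta+t(1-\vartheta)}$. Then use Lemma IV.4 to remove the levels just added. We now have laminates over the gradient of a smooth function on all of $M$. They belong to $P_{E_iE_{i'}}$ on $\{j<b<j+1\}$, and to $P_{E_j}$ near $\{b=j\}$.

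*Third step: removal of the remaining levels.* For odd $j$, regard the field on $\{|b-j|<1\}$ as taking values in $P_{E_{j-1}E_{j+1}E_j}$. The levels in $E_j$ are trivial outside a compact subset of the intersection of this slab with $O$, so Lemma IV.4 removes them.

The new field is obtained by evaluation. It is therefore an ordinary input near each odd level of $b$, and it takes values in $P_{E_i}$ on $\{|b-i|<1\}$ for even $i$. One more application of Lemma IV.4 on these slabs leaves a continuous $k:M\to\operatorname{Int}(U)$ over the gradient of a smooth function $\varphi'$.

The modifications are locally finite and supported in $O$. At each point, $\varphi$ is changed by at most three applications of Lemma IV.4. We keep each change below one third of the minimum of $\epsilon$ on the corresponding closed slab. Finally, the strict inequality allows us to approximate $k$ by a smooth map that still equals $k_0$ on $M\setminus O$. ∎

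## V. Results for Safety

We now address (P2). The deformation required by Theorem IV.1 need not exist along $\partial\mathcal C$. Generically, its failure is concentrated at finitely many points, and for $n\ge4$ it can be repaired by attaching small handles.

**Definition V.1** *(Nondegenerate system).* System (1) is **nondegenerate** on a set $D$ if:

(N1) at each zero of $f$ in $D\times U$, the derivative of $f$ in $(x,u)$ has rank $n$ and, if $m\ge2$, $\partial f/\partial u$ has rank at least two;

(N2) for each $x\in D\cap\mathcal S$, the set $f(x,U)$ spans $\mathbb R^n$.

**Proposition V.2** *(Nondegeneracy is generic).* Let $n\ge4$ and let $D$ be compact. The systems that are nondegenerate on $D$ form an open and dense set in the $C^\infty$ topology on compact sets. Each of them is nondegenerate on a neighborhood of $D$.

*Proof.* Both openness statements follow from compactness of $D\times U$. For density, fix distinct inputs $w_1,\dots,w_{2n}\in U$. Bump functions in $u$ allow us to add an arbitrary constant matrix to $[f(x,w_1)\cdots f(x,w_{2n})]$. The $n\times2n$ matrices of rank less than $n$ have codimension $n+1$. Hence almost every such perturbation has rank $n$ at all $x$. This condition is open on $D$ and implies (N2).

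Next add a small term $a+Bu$. For almost every $(a,B)$, zero is a regular value. If $m\ge2$, the conditions $f=0$ and $\operatorname{rank}\partial f/\partial u\le1$ have codimension $n+(n-1)(m-1)>n+m$. For almost every $(a,B)$ they never hold together. ∎

**Theorem V.3** *(Strict CBFs yield smooth safe controllers).* Let $h$ be a strict CBF of the compact set $\mathcal C$. Suppose that one of the following holds:

(i) $n\ge4$ and the system is nondegenerate on $\partial\mathcal C$;

(ii) there is a continuous $k_0:\mathcal S\cap\partial\mathcal C\to U$ with $\nabla h(x)\cdot f(x,k_0(x))>0$ on $\mathcal S\cap\partial\mathcal C$.

Then, for every compact $Q\subset\operatorname{Int}(\mathcal C)$:

(a) there are a strict CBF $h'$ of a set $\mathcal C'$, with $Q\subset\operatorname{Int}(\mathcal C')$ and $\mathcal C'\subset\operatorname{Int}(\mathcal C)$, and a smooth $k:\mathbb R^n\to U$ such that
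$$\nabla h'(x)\cdot f(x,k(x))>0\quad\text{for all }x\in\partial\mathcal C';$$

(b) given a smooth $k_{\rm nom}:\mathbb R^n\to U$, there is a smooth $k:\operatorname{Int}(\mathcal C)\to U$, equal to $k_{\rm nom}$ on $Q$, under which every trajectory starting in $\operatorname{Int}(\mathcal C)$ remains in a compact subset of $\operatorname{Int}(\mathcal C)$.

*Proof.* **We first show that (a) implies (b).** Apply (a) repeatedly to obtain sets $\mathcal C'_j\subset\operatorname{Int}(\mathcal C'_{j+1})$ that exhaust $\operatorname{Int}(\mathcal C)$, with $Q\subset\operatorname{Int}(\mathcal C'_1)$, and controllers $k_j$. The sets $Q,\partial\mathcal C'_1,\partial\mathcal C'_2,\dots$ are disjoint and locally finite in $\operatorname{Int}(\mathcal C)$. Since $U$ is convex, a partition of unity gives a smooth $k$ equal to $k_{\rm nom}$ on $Q$ and to $k_j$ on $\partial\mathcal C'_j$. Every $\mathcal C'_j$ is then forward invariant.

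**We next reduce (a) to Theorem IV.1.** Let $\mathcal C_1\subset\operatorname{Int}(\mathcal C)$ be a compact smooth domain whose interior contains $Q$. Write $\mathcal C_1=\{\varphi\ge0\}$, where $0$ is a regular value of $\varphi$ and $\varphi=-1$ outside a compact set. Suppose that the hypotheses of Theorem IV.1 hold on a neighborhood $M$ of $\partial\mathcal C_1$.

Choose a constant $\epsilon>0$ such that $\{|\varphi|\le3\epsilon\}$ is a compact subset of $(M\cap\operatorname{Int}(\mathcal C))\setminus Q$. Let $\varphi'$ and $k$ be given by the theorem, and set
$$h'=\varphi+\beta(\varphi)(\varphi'-\varphi),$$
where $\beta$ is a smooth cutoff equal to $1$ on $[-2\epsilon,2\epsilon]$ and supported in $[-3\epsilon,3\epsilon]$. Then $|h'-\varphi|<\epsilon$, and $h'=\varphi'$ near $\{h'=0\}$. Extending $k$ from a neighborhood of this set gives (a). It remains to construct $\mathcal C_1$, $k_0$, $F_t$ and $O$.

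In both cases, let $F_1$ be a relaxed feedback with $\nabla h\cdot F_1>0$ near $\partial\mathcal C$. For small $c>0$, put $\mathcal C_0=\{h\ge c\}$ and $\Sigma=\partial\mathcal C_0$.

**Assume (ii).** Extend and approximate $k_0$ by a smooth map $\mathbb R^n\to\operatorname{Int}(U)$ that satisfies the inequality at all points of $\mathcal S$ near $\partial\mathcal C$. Take
$$\mathcal C_1=\mathcal C_0,\qquad F_t=(1-t)f(\cdot,k_0)+tF_1,\qquad O=M\setminus\mathcal S.$$
For small $M$, we have $\nabla\varphi\cdot F_t>0$ on $M\cap\mathcal S$. Outside $\mathcal S$, no convex combination of velocities vanishes. There $F_t\neq0$, every pair is flexible, and $\mathcal V(x,k_0(x))=f(x,\operatorname{Int}(U))$. So the hypotheses of Theorem IV.1 hold.

**Assume (i).** We work in a neighborhood of $\partial\mathcal C$ on which the system is nondegenerate, and proceed in four steps.

*First step: an ordinary feedback without equilibria on $\Sigma$.* By (N1), the zeros of $f$ near $\partial\mathcal C\times U$ form a manifold of dimension $m$. Choose $c$ to be a regular value of $(x,u)\mapsto h(x)$ on this manifold. The zeros over $\Sigma$ then lie in a manifold of dimension $m-1$.

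If $m\ge2$, their projection to $\mathbb R^m$ has measure zero. So some constant $k_0\in\operatorname{Int}(U)$ has $f(x,k_0)\ne0$ on $\Sigma$. By (N1), the zeros of each $f(x,\cdot)$ lie locally in submanifolds of codimension two, so they do not disconnect $\operatorname{Int}(U)$. Put $X=\emptyset$.

If $m=1$, let $X$ be the closed set of states at which $f(x,\cdot)$ has a zero in $U$. The set $X\cap\Sigma$ is finite. Choose a smooth $k_0:\mathbb R^n\to\operatorname{Int}(U)$ with $\nabla h\cdot f(x,k_0(x))>0$ at these points.

In both cases $F_0=f(\cdot,k_0)$ does not vanish on $\Sigma$. For $x\notin X$ near $\Sigma$,
$$\mathcal V(x,k_0(x))=f(x,\operatorname{Int}(U))\setminus\{0\},\tag{3}$$
and $(x,k_0(x))$ is flexible by (N2).

*Second step: a deformation with finitely many zeros.* By (N2) and compactness, there are $w_1,\dots,w_N\in\operatorname{Int}(U)$ whose velocities span $\mathbb R^n$ at every point of $\mathcal S\cap\Sigma$. For $\mu\in(0,\infty)^N$, define
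$$F_t(x)=(1-t)F_0(x)+tF_1(x)+t(1-t)\sum_{j=1}^N\mu_jf(x,w_j).\tag{4}$$
A zero of (4) with $x\in\Sigma$ has $0<t<1$ and $x\in\mathcal S$. The derivative with respect to $\mu$ is therefore onto at such a zero. For almost every $\mu$, zero is a regular value of (4) on the $n$-manifold $\Sigma\times(0,1)$. Fix such a $\mu$, small enough that $\nabla h\cdot F_t>0$ on $X\cap\Sigma$ for all $t$.

The zeros are isolated and form a compact set. They therefore project to finitely many points $y_1,\dots,y_r\in\Sigma\setminus X$. At $y_i$, finitely many velocities span $\mathbb R^n$ and have a vanishing combination with all coefficients positive. Their cone is thus $\mathbb R^n$, and this remains true at nearby states.

Choose small disjoint closed balls $B_i\subset\operatorname{Int}(\mathcal C)\setminus(Q\cup X)$, centered at $y_i$ and meeting $\Sigma$ in discs, such that
$$F_0(x)\ne0,\qquad\operatorname{cone}\mathcal V(x,k_0(x))=\mathbb R^n\qquad\text{for }x\in B_i.\tag{5}$$

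*Third step: cancellation by handles.* Consider a smooth modification of $\mathcal C_0$ inside $\operatorname{Int}(B_i)$. Let $D$ be the part of the new boundary lying in $B_i$, and let $\nu$ be its inward normal. Choose a smooth field $G$ on $D$ with $\nu\cdot G>0$ and $G=F_1$ near $\partial D$. Define a nonvanishing map on $\partial(D\times[0,1])$ by
$$F_0\ \text{ on }D\times\{0\},\qquad F_t\ \text{ on }\partial D\times[0,1],\qquad G\ \text{ on }D\times\{1\}.$$
Let $d(D)$ be its degree. It is the signed sum of the integrals, over these three faces, of the pulled-back normalized area form of the sphere.

The lateral integral does not depend on $D$. Neither does the bottom integral, by Stokes' theorem, since $F_0\ne0$ on $B_i$. By the linear homotopy from $G$ to $\nu$, the top integral differs from the corresponding integral for $\nu$ by a term determined on $\partial D$. By (T1), a modification that changes the Euler characteristic of the domain by $\Delta$ therefore changes $d(D)$ by $\pm\Delta$, with a sign fixed by the orientation conventions.

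Take a small round sphere $S^j$ in $\operatorname{Int}(B_i)\setminus\mathcal C_0$, with $j=1$ or $j=2$. Thicken it to $S^j\times B^{n-j}$ and join it to the domain by a thin solid tube. This changes the Euler characteristic by $\chi(S^j)-1=(-1)^j$. It replaces $D$ by its connected sum with $S^j\times S^{n-j-1}$, which is connected for both values of $j$ **because $n\ge4$**.

After finitely many such operations, $D$ is connected and $d(D)=0$. By (T2), after rounding corners, the boundary map extends without zeros to $D\times[0,1]$. Do this in each $B_i$, and call the resulting domain $\mathcal C_1$.

*Fourth step: verification.* We have a nonvanishing homotopy on $\partial\mathcal C_1$ that agrees with (4) outside the interiors of the balls. It starts at $F_0$ and ends at a strictly inward field. Extend it continuously to $\mathbb R^n\times[0,1]$, keeping (4) outside the balls and keeping $F_0$ at $t=0$. Denote the extension again by $F_t$.

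On a small neighborhood $M$ of $\partial\mathcal C_1$ we have $F_t\ne0$ and $\nabla\varphi\cdot F_1>0$. We also have $\nabla\varphi\cdot F_t>0$ on $M\cap X$. On $O=M\setminus X$, flexibility was shown in the first step, and the cone condition follows from (3)–(5). So the hypotheses of Theorem IV.1 hold. ∎

**Remark V.4** *(Scope of the result).* For $n\ge4$, Theorem V.3 applies to generic small perturbations of Example III.1. For these systems no Lipschitz controller makes the closed ball invariant, yet a bounded controller that is smooth on the open ball makes the open ball invariant. In particular, the controller in (b) need not extend continuously to $\partial\mathcal C$.

Case (ii) holds in every dimension and confines the selection problem to $\mathcal S$. For a second-order system $\ddot q=a(q,\dot q,u)$, a selection is needed only at boundary points with $\dot q=0$. •

In the next two examples, $Q$ is a closed ball about the origin. If $\mathcal C'$ is as in (a), we write $\Sigma'$ for the outer boundary of its component containing $Q$. This is a connected hypersurface bounding a compact domain $D'\supset Q$.

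**Example V.5** *(Nondegeneracy cannot be dropped).* Take the unperturbed Example III.1 with $Q=\{\|x\|\le3\}$, and suppose that (a) holds. Then
$$a(x_1,k(x))\,\nabla h'(x)\cdot x>0\quad\text{on }\Sigma'.$$
At a point of $\Sigma'$ farthest from the origin, $\nabla h'(x)\cdot x<0$. By connectedness, $a(x_1,k(x))<0$ on all of $\Sigma'$. But $\Sigma'$ has points with $x_1<1$ and points with $x_1>2$, which is impossible as before. So (a) fails for this system in every dimension $n\ge2$. △

**Example V.6** *(Dimension four is sharp).* Let $U$ be a ball in the space of skew-symmetric $n\times n$ matrices, large enough that $\exp(U)=SO(n)$. Let $h(x)=1-\|x\|^2$, $Q=\{\|x\|\le1/2\}$ and
$$f(x,u)=e^{u}g(x),\qquad g(x)=(x_1^2-x_2^2,\ -2x_1x_2,\ x_3,\dots,x_n).$$
Away from the origin, $f$ never vanishes and attains every direction. So $h$ is a strict CBF and the system is nondegenerate on $\partial\mathcal C$.

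Since $U$ is convex, every continuous closed-loop field is homotopic to $g$ without zeros on $\mathcal C\setminus\operatorname{Int}(Q)$. Its degree on $\Sigma'$ is therefore $-2$. If it points inward, (T1) gives
$$(-1)^n\chi(D')=-2.$$
For $n=2$ the left side equals $1$. For $n=3$ it equals $\operatorname{genus}(\Sigma')-1\ge-1$. Thus (a) fails in both dimensions, and the argument persists under uniformly small perturbations of $f$.

For $n\ge4$, Theorem V.3 provides $\mathcal C'$, and the same identity shows that $\mathcal C'$ is not a ball. The change of topology in the proof is therefore unavoidable. △

## VI. Results for Joint Safety and Stability

We turn to (P3). Given a smooth feedback $k_0$, an **equilibrium-free deformation** of $k_0$ on a set $D$ is a continuous family $F_t$, $t\in[0,1]$, such that for $x\in D$,
$$F_0(x)=f(x,k_0(x)),\qquad F_t(x)\in\operatorname{cone}\mathcal V(x,k_0(x))\setminus\{0\}.$$
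The definition places no stability requirement on $k_0$ or on the intermediate fields. They may have limit cycles or escaping trajectories.

**Theorem VI.1** *(Artstein's theorem with ordinary feedback).* Let $V$ be a CLF on $\Gamma$. Let $k_0:\Gamma\to\operatorname{Int}(U)$ be smooth, with $\nabla V(x)\cdot f(x,k_0(x))<0$ on a punctured neighborhood of the origin. Suppose that one of the following holds:

(i) the same inequality holds on $(\mathcal S\cap\Gamma)\setminus\{0\}$;

(ii) $(x,k_0(x))$ is flexible on $\Gamma\setminus\{0\}$, and $k_0$ has an equilibrium-free deformation on $\Gamma\setminus\{0\}$ such that $\nabla V\cdot F_1<0$ throughout, and $\nabla V\cdot F_t<0$ for all $t$ on a punctured neighborhood of the origin.

Then there are a smooth $k:\Gamma\to\operatorname{Int}(U)$ and a CLF $V'$ on $\Gamma$, equal to $k_0$ and $V$ near the origin, such that
$$\nabla V'(x)\cdot f(x,k(x))<0\quad\text{on }\Gamma\setminus\{0\}.$$
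In particular, $\Gamma$ is forward invariant and the origin is asymptotically stable with region of attraction $\Gamma$.

Conversely, suppose that a smooth $k:\Gamma\to\operatorname{Int}(U)$ has these last two properties. Then (i) holds with $k_0=k$ for some CLF, and so does (ii) if $(x,k(x))$ is flexible on $\Gamma\setminus\{0\}$.

*Proof.* Let $B$ be a small closed ball about the origin. We apply Theorem IV.1 with $M=\Gamma\setminus\{0\}$, $\varphi=-V$ and $\epsilon=V/2$.

In case (ii), take $O=\Gamma\setminus B$. In case (i), choose a relaxed feedback $F_1$ on $M$ with $\nabla V\cdot F_1<0$, and take
$$F_t=(1-t)f(\cdot,k_0)+tF_1,\qquad O=\Gamma\setminus(\mathcal S\cup B).$$
The hypotheses are verified as in case (ii) of Theorem V.3.

The resulting $V'=-\varphi'$ and $k$ agree with $V$ and $k_0$ on $B\setminus\{0\}$, so they extend smoothly to the origin. Since $V/2\le V'\le3V/2$, the function $V'$ is positive definite and proper. Lyapunov's theorem gives the conclusion.

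For the converse, an asymptotically stable equilibrium of a locally Lipschitz field has a smooth strict Lyapunov function that is proper on its region of attraction [18, Theorem 4.17]. Use this function and the constant deformation. ∎

**Corollary VI.2** *(Safe stabilization from a strictly compatible pair).* Let $(V,h)$ be strictly compatible on the compact set $\mathcal C$. Let $k_0:\mathbb R^n\to\operatorname{Int}(U)$ be smooth and satisfy the CLF inequality on a punctured neighborhood of the origin. Suppose that one of the following holds:

(i) $k_0$ satisfies the CLF inequality on $(\mathcal S\cap\mathcal C)\setminus\{0\}$ and the CBF inequality on $\mathcal S\cap\partial\mathcal C$;

(ii) condition (ii) of Theorem VI.1 holds on $\mathcal C\setminus\{0\}$, and $\nabla h\cdot F_1>0$ on $\partial\mathcal C$.

Then a smooth feedback on $\operatorname{Int}(\mathcal C)$ makes this set forward invariant and makes the origin asymptotically stable with region of attraction $\operatorname{Int}(\mathcal C)$.

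*Proof.* In case (i), let $F_1$ be a relaxed feedback satisfying both inequalities. Choose $\delta\in(0,h(0))$ such that $\nabla h\cdot F_1>0$ on $\{0\le h\le\delta\}$. In case (i), also require $\nabla h\cdot f(x,k_0(x))>0$ at the points of $\mathcal S$ in this layer.

Let $\psi:(0,\infty)\to[0,\infty)$ be smooth and nonincreasing, with $\psi=0$ on $[\delta,\infty)$ and $\psi(s)\to\infty$ as $s\to0$. Then $V+\psi(h)$ is a CLF on $\operatorname{Int}(\mathcal C)$, and it satisfies the corresponding hypothesis of Theorem VI.1. ∎

The obstruction in [5] comes from unavoidable closed-loop equilibria. One might hope that a CLF, flexibility and a feedback without extra equilibria are enough for stabilization. The next example shows that they are not.

**Example VI.3** *(An obstruction without extra equilibria).* Let $n\ge4$ and take $U$ as in Example V.6. Let $B_0\subset\operatorname{Int}(B_1)$ be closed balls contained in $\{1<\|x\|<2\}$. Modify the field $-x$ inside $B_0$ by the generator of $\pi_n(S^{n-1})=\mathbb Z/2$. This gives a smooth field $g$ that vanishes only at the origin. Let $\beta$ be a smooth cutoff equal to $1$ on $B_0$ and supported in $B_1$, and put
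$$f(x,u)=e^{\beta(x)u}g(x).$$
Then $\|x\|^2$ is a CLF on $\mathbb R^n$, every pair with $x\neq0$ is flexible, and $f=-x$ near the origin. No feedback creates an extra equilibrium. We claim that nevertheless no locally Lipschitz feedback is globally asymptotically stabilizing.

Let $Y$ be a closed-loop field. Restricting $-Y/\|Y\|$ to the spheres of radius $r\in[1,2]$ gives a loop of self-maps of $S^{n-1}$, based at the identity. Since $U$ is convex, this loop is homotopic to the one defined by $g$.

The loop defined by $g$ fixes the direction of any ray that misses $B_0$, and by construction it is nontrivial among maps fixing that direction. It remains nontrivial among all self-maps. This follows from the exact sequence of the evaluation fibration, because $\pi_2(S^{n-1})=0$.

Suppose that the origin is globally asymptotically stable for $Y$, with flow $\Phi_t$. We use the chord homotopy of Krasnosel'skii and Zabreiko [19]. The directions of $x-\Phi_t(x)$, for $0<t\le\infty$, deform $-Y/\|Y\|$ into $x/\|x\|$. On the spheres of radius $1$ and $2$, these directions have positive product with $x$, because both balls are strictly invariant. They can therefore be straightened there to the identity. This contracts the loop, a contradiction. △

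## VII. Conclusions

For generic smooth systems with compact convex inputs in dimension at least four, a strict CBF of a compact set guarantees smooth static safe controllers on arbitrarily large inner approximations. This holds even when the CBF inequality has no continuous solution, and the dimension threshold is sharp. For stabilization, given a compatible local stabilizer, a relaxed feedback can be replaced by an ordinary one under flexibility and an equilibrium-free deformation, and the deformation hypothesis cannot be omitted.

These are existence results. The construction uses oscillations on several spatial scales and gives no bound on the derivative of the controller. Such bounds, and a characterization of the three-dimensional systems for which Theorem V.3(a) holds, are not addressed here.
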